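# Computation in Place of Waiting: A Sharp Limit on Non-Preemptive Queue Management in Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Ozel and Subramaniam optimize the age of information (AoI) of a computation server followed by a transmission server by fixing a queue discipline and tuning the mean computation time. We determine how much an arbitrary non-preemptive causal policy can gain over this approach. Arrivals are Poisson, and computation times are new better than used (NBU) with squared coefficient of variation $c_v^2$. Transmission times have any finite-variance law, scaled by a continuous nonincreasing function of the mean computation time. Each policy uses one mean computation time, which has no upper cap.

For every such policy with finite average AoI, the bufferless tandem has an operating point whose average AoI is at most $\sqrt{3+c_v^2}$ times as large and whose average peak AoI is at most twice as large. For every NBU computation law, the first factor is sharp in the worst case over links and arrival rates. The reason is that computation can substitute for waiting. We also find the exact variance threshold above which computation that compresses nothing can lower the average AoI of the bufferless tandem.

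## I. Introduction

An edge device that preprocesses its measurements spends time at the processor in order to save time on the link. Zou, Ozel and Subramaniam [1] model this by two queues in tandem, with a mean transmission time that decreases in the mean computation time. For an exponential link, they analyze four queue management schemes and tune the mean computation time numerically. They also remark that, to the second queue, computation resembles waiting. This paper asks how far their non-preemptive schemes are from the best non-preemptive policy, and answers by making that remark quantitative.

Average AoI and average peak AoI were analyzed for single queues in [2], [3]. Deliberate waiting can reduce AoI [4]–[6], and the optimal waiting rule for one server is known [5]. Exact expressions and upper bounds for bufferless queues appear in [7], [8]. Reference [9] bounds the optimality gap of non-preemptive last-generated-first-served scheduling when all links are NBU, which excludes the highly variable links on which waiting matters most. For systems with computation, [10] studies when to preprocess, and [11] finds peak-optimal sampling thresholds for a transmit-then-compute tandem. Optimal preemption of a single server is treated in [12].

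Our model is that of [1] with a general transmission law. We know of no earlier sharp comparison between a tuned scheme and all non-preemptive policies in this tandem. Our contributions, under the assumptions of Section II, are as follows.

- For NBU computation times, no non-preemptive policy with a fixed operating point improves the tuned average AoI of the bufferless scheme by more than $\rho=\sqrt{3+c_v^2}$. The weighted sum of average and peak AoI optimized in [1], with positive weight on the average, improves by at most a factor 2 (Theorem 1). For the Gamma laws of [1] with shape $k\ge1$, $\rho=\sqrt{3+1/k}$.
- The factor $\rho$ is best possible for every NBU computation law, even for the better of the two non-preemptive schemes of [1] (Theorem 2). The example has a highly variable link. Theorem 1 also holds for exponential links, but we do not claim that it is tight there.
- NBU computation without compression never lowers the average AoI of the bufferless scheme if the transmission time $S$ satisfies $\mathrm{Var}(S)\le2(\mathbb E[S]+1/\lambda)^2$. At every larger variance it does so for some law (Theorem 3).
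- For any finite-variance computation law, the worst-case factor of the bufferless scheme for average AoI lies between $\rho$ and $5+3\sqrt{1+c_v^2}$ (Appendix).

## II. The Tandem Model

Jobs arrive as a Poisson process of rate $\lambda\in(0,\infty)$ and are stamped with their arrival times. We write $x=1/\lambda$ and $z_+=\max(z,0)$. A job must be computed at the first server before it is transmitted by the second. The AoI $\Delta(t)$ is $t$ minus the largest stamp delivered by time $t$. The system starts empty with $\Delta(0)=0$.

### A. Service Times

An *operating point* is a number $p\in[p_{\min},\infty)$, where $p_{\min}\ge0$. At this point, computation and transmission times are distributed as
$$P=pZ,\qquad S=g(p)Y,$$
where $Z,Y\ge0$ have mean one and finite variance. The function $g$ is positive, continuous and nonincreasing. If compression saturates, $g$ is constant from there on, and raising $p$ only slows the processor. Each service time is drawn when the service starts, independently of the past and of the arrivals. We put
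$$m=g(p),\quad a=x+p,\quad Q(c)=\mathbb E[(S-c)_+^2],\quad \zeta=\mathbb E[Z^2],\quad \rho=\sqrt{2+\zeta}.$$

Outside the Appendix, $Z$ is NBU:
$$\Pr[Z>s+t]\le\Pr[Z>s]\Pr[Z>t],\qquad s,t\ge0.$$
This covers constants and Gamma laws with $k\ge1$. The remainder of a computation in progress is then stochastically at most $P$. Integrating over $s$ gives $\mathbb E(Z-t)_+\le\Pr[Z>t]$, a differential inequality for $\mathbb E(Z-t)_+$ that yields
$$\mathbb E(Z-t)_+\le e^{-t}.\tag{1}$$
Hence $1\le\zeta\le2$ and $\sqrt3\le\rho\le2$.

### B. Admissible Policies

An *admissible* policy $\pi$ fixes one operating point and then controls both servers causally. It may buffer, reorder and discard packets, idle either server, randomize, and use the full history of both servers. Each server handles one packet at a time, serves it at most once, and never interrupts a service.

A transmitted packet is *informative* if its stamp exceeds all previously transmitted stamps. Its *peak* is its delivery time minus the preceding informative stamp. Let $C(T)$ count the informative transmissions started in $[0,T]$. The average AoI and average peak AoI are
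$$\Delta^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\!\int_0^T\!\Delta(t)\,dt,\qquad
\Pi^\pi=\limsup_{T\to\infty}\frac{\mathbb E[\text{sum of the first }C(T)\text{ peaks}]}{\mathbb E[C(T)]}.$$

In *scheme B*, each server accepts a packet if it is idle and discards it otherwise. We write $\Delta_B(p)$ and $\Pi_B(p)$ for its two ages. The other non-preemptive scheme of [1] adds one buffer before the link, holding the newest packet.

## III. M/GI/1/1 Followed by GI/GI/1/1

In scheme B, put the time origin at an instant when the link accepts a packet. The first server then produces outputs at times $\tau_j=X_1+\dots+X_j$, with $\tau_0=0$. Here the $X_j=I_j+P_j$ are i.i.d., and $I_j$ is exponential with mean $x$. Let $J(s)=\max\{j:\tau_j\le s\}$, and define
$$N(s)=\mathbb E[J(s)],\qquad M(s)=\mathbb E\sum_{j\le J(s)}\tau_j,\qquad q(s)=\mathbb E[P_{J(s)+1}]-p.$$
Let $n,\bar M,\bar q$ be the means of $N(S),M(S),q(S)$. The next packet is accepted at time $L=\tau_{J(S)+1}$. By Wald's identity, $\ell:=\mathbb E[L]=a(1+n)$.

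The first lemma is the formula of [8, Theorem 1], with the age of the accepted packet added.

**Lemma 1.** *We have $\Pi_B=m+\ell+p+\bar q$ and*
$$\Delta_B=m+p+\bar q+\frac{\mathbb E[L^2]}{2\ell}=m+a+\frac{\zeta p^2}{2a}+\bar q+\frac{\bar M}{1+n}.\tag{2}$$

**Proof:** An accepted packet has mean age $p+\bar q$, and this age is independent of the cycle that follows. A peak is the sum of this age, the cycle length and the next transmission time.

If packets were delivered on acceptance, the mean area under the age in a cycle would be $(p+\bar q)\ell+\mathbb E[L^2]/2$. Each transmission adds its length times the increase in stamp, which has mean $m\ell$. This gives the first equality in (2).

For the second, write $L^2=\sum_{j=1}^{J(S)+1}(2\tau_{j-1}X_j+X_j^2)$. The event $\{j\le J(S)+1\}$ and $\tau_{j-1}$ are independent of $X_j$. Hence $\mathbb E[L^2]=2a\bar M+(1+n)\mathbb E[X^2]$, where $\mathbb E[X^2]=2xa+\zeta p^2$. ∎

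**Lemma 2.** *Let $R(s)=\tau_{J(s)+1}-s$. For all $s\ge0$:*

1. *$0\le q(s)\le aN(s)-\mathbb E[\tau_{J(s)}]$ and $\int_0^sN(t)\,dt\ge s(s-a)/(2a)$;*
2. *$N(s)\le s/a$ and $q(s)\le p\min(1,\lambda p)$;*
3. *$\mathbb E[R(s)]+q(s)\le p+\mathbb E\max(P,x)$.*

**Proof:** The indicator of $\{\tau_j\le s<\tau_{j+1}\}$ is nondecreasing in each of $I_{j+1}$ and $P_{j+1}$, so it is nonnegatively correlated with each. Summing over $j$ gives $\mathbb E[I_{J(s)+1}]\ge x$ and $q(s)\ge0$. Wald's identity gives $\mathbb E[X_{J(s)+1}]=a(1+N(s))-\mathbb E[\tau_{J(s)}]$, and the upper bound on $q(s)$ follows. By Jensen's inequality,
$$\int_0^sN(t)\,dt=\sum_{j\ge1}\mathbb E(s-\tau_j)_+\ge\sum_{j\ge1}(s-ja)_+.$$
The last sum linearly interpolates the convex function $s(s-a)/(2a)$ at the multiples of $a$. This proves part 1, without using NBU.

Let $\beta(s)$ be the probability that the first server is busy at time $s$. Let $A(s)$ be the elapsed time of its current computation, with $A(s)=0$ if it is idle. The remaining computation has conditional mean at most $p$, so
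$$\mathbb E[R(s)]\le a-x\beta(s),\qquad q(s)\le\mathbb E[A(s)].\tag{3}$$
Since $a(1+N(s))=s+\mathbb E[R(s)]$, we get $N(s)\le s/a$.

For $t<s$, the event $A(s)>t$ requires the computation in progress at $s-t$ to last more than $t$ longer. By NBU, $\Pr[A(s)>t]\le\beta(s-t)\Pr[P>t]$. Also $\beta\le\lambda\int_0^\infty\Pr[P>t]\,dt=\lambda p$. This proves part 2.

Adding the two inequalities in (3) gives $\mathbb E[R(s)]+q(s)\le a+\mathbb E(A(s)-x)_+\le a+\mathbb E(P-x)_+$, which is part 3. ∎

### A. Average AoI

We bound $\Delta_B$ in terms of $Q(c)$, because the lower bounds of Section IV control this quantity.

**Lemma 3.** *Choose the time unit so that $a=1$. Then $n\le m$ and $\bar q\le\min(p,n)$. For every $c\ge1$ with $c^2\ge2p$,*
$$\Delta_B\le m+1+\frac{\zeta p^2}{2}+\frac{\frac12Q(c)+(c+\frac12+\bar q)\,n}{1+n}.\tag{4}$$

**Proof:** The bounds on $n$ and $\bar q$ follow from Lemma 2. By (2), it suffices to prove
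$$M(s)+q(s)-(c+\tfrac12)N(s)\le\tfrac12(s-c)_+^2\tag{5}$$
for all $s\ge0$ and then average over $S$.

Suppose $s\ge c+\frac12$. We have $M(s)=sN(s)-\int_0^sN(t)\,dt$. By Lemma 2, the left side of (5) is at most
$$(s-c-\tfrac12)s-\tfrac12s(s-1)+p=\tfrac12(s-c)^2+p-\tfrac12c^2\le\tfrac12(s-c)^2.$$

Suppose $s<c+\frac12$. Part 1 of Lemma 2 cancels the last term of the sum defining $M(s)$:
$$M(s)+q(s)\le N(s)+\mathbb E\sum_{j<J(s)}\tau_j=N(s)+\int_0^st\Pr[X\le s-t]\,dN(t).$$
Since $\Pr[X\le z]\le N(z)\le z$, the integrand is at most $t\min(1,s-t)\le s-1+\frac14(2-s)_+^2$. The left side of (5) is therefore at most $\delta N(s)$, where
$$\delta=s+\tfrac14(2-s)_+^2-c-\tfrac12.$$
If $s\ge2$, then $\delta<0$. If $s\le c$, then $\delta<0$ as well, because $\delta$ is nondecreasing in $s$ and is at most $-\frac14$ at $s=c$. Otherwise $c<s<2$, and $d=s-c$ lies in $(0,\frac12)$. Then
$$\delta\le d+\tfrac14(1-d)^2-\tfrac12\le\tfrac14d^2,$$
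and $N(s)\le2$ gives (5). ∎

### B. Average Peak AoI

The computation time of the next accepted packet is at most $L$, so $p+\bar q\le\ell$. Also $\ell=m+\mathbb E[R(S)]$. Lemmas 1 and 2 thus give
$$\Pi_B\le m+2\ell,\qquad \Pi_B\le2m+2p+\mathbb E\max(P,x).\tag{6}$$

## IV. Arbitrary Non-Preemptive Policies

Fix an admissible policy $\pi$ with operating point $p$ and $\Delta^\pi<\infty$. Following an idea of [9], we look at the instants when transmissions start. For each time $t$, define:

- $U(t)$, the time until the first transmission of a packet stamped after $t$ starts;
- $V(t)$, the time until the first computation of a job stamped after $t$ starts;
- $P(t)$, the length of that computation (an independent copy of $P$ if there is none);
- $I(t)$, the time until the next arrival;
- $W(t)$, the remaining time of the transmission in progress, or zero if the link is idle.

Since neither server is preempted,
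$$U\ge\max(W,\,V+P),\qquad V\ge I.\tag{7}$$
Moreover, $P(t)$ is independent of $(W(t),V(t),I(t))$, and $I(t)$ is independent of $W(t)$.

We do not assume that $\pi$ is stationary. Take $t$ uniform on $[0,T]$. Choose a sequence $T\to\infty$ along which $(U,V,P,I,W)$ converges in law on $[0,\infty]^5$ and $\mathbb E[C(T)]/T$ converges to some $\nu\le\lambda$. From now on these letters denote the limits. They inherit (7) and the independence relations. Put $y=\mathbb E[U]$ and $w=1/\nu$.

### A. Average AoI

Inequality (8) below is a form of the single-server bound of [5]. Inequality (9) accounts for both servers. It is essential that the same $w$ appears in both.

**Lemma 4.** *We have $y+m\le\Delta^\pi$ and $x\le w<\infty$. With $\hat p=\max(p,2a/3)$,*
$$\tfrac12Q(c)\le\tfrac12c^2+w(y-c)\quad\text{for all }c\ge0,\tag{8}$$
$$\tfrac12Q(1.8\,\hat p)\le w\,(y-1.48\,\hat p).\tag{9}$$

**Proof:** The first packet stamped after $t$ to be delivered reaches the receiver at time $t+U(t)+S'(t)$, where $S'(t)$ is a copy of $S$ independent of $U(t)$. Thus $\Delta(t+z)\ge z$ exactly when $U(t)+S'(t)>z$. For fixed $D$, this gives
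$$\int_0^T\Delta(t)\,dt\ge\int_0^{T-D}\min(U(t)+S'(t),D)\,dt.$$
Take expectations, divide by $T$, and let $T\to\infty$ and then $D\to\infty$. We obtain $y+m\le\Delta^\pi$.

The expected number of transmission starts in a window of fixed length is bounded, because starts are separated by i.i.d. service times of positive mean. We may therefore ignore such windows near $T$.

Each informative start contributes at most $c^2/2$ to $\int(c-U(t))_+\,dt$. Each transmission of length $s\le D$ contributes $(s-c)_+^2/2$ to $\int\min((W(t)-c)_+,D)\,dt$. Wald's identity and the same limits give
$$\mathbb E(c-U)_+\le\tfrac12\nu c^2,\qquad \mathbb E(W-c)_+\ge\tfrac12\nu Q(c).\tag{10}$$
As $y<\infty$, the first inequality forces $\nu>0$. Now (8) follows from $y=c+\mathbb E(U-c)_+-\mathbb E(c-U)_+$ and $U\ge W$.

For (9), use (7) and Jensen's inequality conditionally on $W$:
$$y\ge\mathbb E\max(W,a)\ge a+\tfrac12\nu Q(a).$$
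If $p\le2a/3$, this implies (9), since then $1.48\hat p\le a\le1.8\hat p$.

If $p>2a/3$, put $h=0.8p$. Computations start at long-run rate at most $1/p$. As in (10), $\mathbb E(h-V)_+\le h^2/(2p)$, so $\mathbb E\min(V,h)\ge0.48p$. Conditioning on $(W,V)$ gives
$$y\ge\mathbb E\max(W,V+p)\ge p+\mathbb E\min(V,h)+\mathbb E(W-p-h)_+.$$
Together with (10), this is (9). ∎

### B. Average Peak AoI

**Lemma 5.** $\Pi^\pi\ge m+\max\{p+(1-e^{-1})w,\ 1.8p\}$.

**Proof:** A peak is at least the increase in stamp plus the packet's computation and transmission times. Sum over the first $C(T)$ informative packets. The increases in stamp total at least $T-\Delta(T)$. Here $\mathbb E[\Delta(T)]=O(\sqrt T)$, because $\Delta(T)^2/2\le\int_0^T\Delta(t)\,dt$. The transmission times have expected total $m\,\mathbb E[C(T)]$. This settles the case $p=0$.

For $p>0$, the policy may select packets with short computations. For any $c\ge0$, however, the selected computation times total at least $cC(T)-\sum_j(c-P_j)_+$, where $j$ runs over all computations started by $T$. Wald's identity gives
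$$\Pi^\pi\ge m+w+c-\frac wp\,\mathbb E(c-P)_+.$$
By (1), $\mathbb E(c-P)_+\le c-p+pe^{-c/p}$. Take $c=p$ and $c=1.8p$, noting that $0.8+e^{-1.8}<1$. ∎

## V. The Largest Possible Improvement

### A. Upper Bound

**Theorem 1.** *Assume the model of Section II with $Z$ NBU. For every admissible policy $\pi$ with operating point $p_0$ and $\Delta^\pi<\infty$, there is $p\ge p_0$ such that*
$$\Delta_B(p)\le\rho\,\Delta^\pi\qquad\text{and}\qquad\Pi_B(p)\le2\,\Pi^\pi.$$
*In particular, for weights $\omega_1>0$ and $\omega_2\ge0$, tuning scheme B minimizes $\omega_1\Delta+\omega_2\Pi$ over admissible policies to within a factor 2.*

**Proof:** Take $y$ and $w$ from Section IV. We raise the computation time, if necessary, until the mean cycle $\ell(p)$ of scheme B reaches $w/\rho$.

*Case 1: $\rho\,\ell(p_0)<w$.* We have
$$n=\sum_{j\ge1}\Pr[I_1+\dots+I_j+p(Z_1+\dots+Z_j)\le g(p)Y].$$
Each term is continuous in $p$. It is at most $\Pr[I_1+\dots+I_j\le g(p_{\min})Y]$, and these bounds sum to $\lambda g(p_{\min})$. Hence $\ell(p)$ is continuous. Since $\ell(p)\ge p$, some $p>p_0$ satisfies $\rho\,\ell(p)=w$.

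Moving from $p_0$ to $p$ does not increase $m$ or $Q$. Thus (8) and $y+m\le\Delta^\pi$ remain true with their new values. Rescale time so that $a=1$ at the new point. Then $w=\rho(1+n)$ and $1+\zeta p^2/2\le\rho^2/2$.

Choose $c=w-n=\rho+(\rho-1)n$, which is allowed in Lemma 3. By (8), $\frac12Q(c)+cn\le wy-\frac12c^2$. Substituting in (4) and using $\bar q\le n$,
$$\Delta_B(p)\le m+\rho y+\frac{\rho^2}2+\frac{n/2+n^2-c^2/2}{1+n}=m+\rho y+\Big(\frac12+\rho-\frac{\rho^2}2\Big)n.$$
Since $\rho^2\ge3$ and $n\le m$, the last term is at most $(\rho-1)m$. Therefore $\Delta_B(p)\le\rho(y+m)\le\rho\Delta^\pi$.

For the peak, (6) gives $\Pi_B(p)\le m+2w/\rho$. This is at most $2\Pi^\pi$ by Lemma 5, because $1/\rho<1-e^{-1}$.

*Case 2: $\rho\,\ell(p_0)\ge w$.* Keep $p=p_0$ and rescale so that $a=1$. Then $\hat p\in[\frac23,1]$, and $c=1.8\hat p$ is allowed in Lemma 3. By (9), $y\ge1.48\hat p$ and
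$$\tfrac12Q(c)\le\rho(1+n)(y-1.48\hat p).$$
Put $\theta=2.8\hat p+\frac12$. Using $\bar q\le p\le\hat p$ and $n\le m$ in (4),
$$\Delta_B(p)-\rho(y+m)\le1+\frac{\zeta\hat p^2}2-1.48\rho\hat p+\frac{\theta n}{1+n}-(\rho-1)n.$$
The last two terms equal $\theta+\rho-1-\theta/(1+n)-(\rho-1)(1+n)$. By the AM–GM inequality, the right side is at most $-f(\hat p,\rho)$, where
$$f(\hat p,\rho)=1.48\rho\hat p-\tfrac12(\rho^2-2)\hat p^2-\rho-\theta+2\sqrt{\theta(\rho-1)}.$$
On $[\frac23,1]\times[\sqrt3,2]$, the function $f$ is concave in each variable separately, so its minimum is at a corner. The corner values satisfy
$$f(\tfrac23,\sqrt3)>0.02,\quad f(1,\sqrt3)>0.13,\quad f(\tfrac23,2)>0.23,\quad f(1,2)>0.29.$$
Hence $\Delta_B(p)\le\rho\Delta^\pi$.

For the peak, (1) gives $\mathbb E(P-1.2p)_+\le0.31p$. With $x\le w$, (6) yields
$$\Pi_B(p)\le2m+2.31p+\max(w,1.2p).$$
If $w\le1.2p$, this is at most $2m+3.6p$. Otherwise $0.31p\le(1-2e^{-1})w$, and it is at most $2m+2p+2(1-e^{-1})w$. In both cases Lemma 5 gives $\Pi_B(p)\le2\Pi^\pi$. ∎

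### B. A Matching Example

**Theorem 2.** *For every NBU law $Z$ and every $\varepsilon>0$, there are $\lambda$, $Y$, a function $g(p)=B_0e^{-\alpha p}$ on $[0,\infty)$, and an admissible policy $\pi$ with the following property. At every operating point, both non-preemptive schemes of [1] have average AoI at least $(\rho-\varepsilon)\Delta^\pi$.*

**Proof:** For $K\ge7$, take $\lambda=K$ and $g(p)=K^{-1}e^{-p/K}$. Let $Y=K^2$ with probability $K^{-2}$, and $Y=0$ otherwise.

Policy $\pi$ uses $p=0$. After each delivery it waits one time unit and sends the next arrival, discarding all other jobs. Its cycle $S+1+I$ has mean $1+2/K$ and variance 1. The area calculation of Lemma 1 gives
$$\Delta^\pi=\frac1K+\frac{1+(1+2/K)^2}{2(1+2/K)}\longrightarrow1.\tag{11}$$

Now apply Section IV to either scheme at any $p$. Both schemes are regenerative, so the limiting variables are those of the stationary system. Put $F=V+P$. Admissions to the first queue form a renewal process with intervals distributed as $X$, so
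$$\mathbb E[F]=\frac{\mathbb E[X^2]}{2a}+p=a+\frac{\zeta p^2}{2a}.$$
The time $F$ consists of at most one residual computation, one idle period and one full computation. Hence $\mathbb E[F\mid W]\le x+2p$. After a transmission, the link idles for a time of mean at most $a$, so $w\le v:=a+m$. By (7), (10) and Jensen's inequality, the average AoI is at least
$$\mathbb E[F]+\mathbb E(W-F)_+\ge a+\frac{\zeta p^2}{2a}+\frac{Q(x+2p)}{2v}.$$

For $p>2$ this exceeds $\rho$. For $p\le2$, a long transmission lasts at least $K-2$, so $Q(x+2p)\ge(1-7/K)^2$. Using $p^2/a\ge a-2x$ and $m,x\le1/K$, the bound is at least
$$\frac{\rho^2v}2+\frac{(1-7/K)^2}{2v}-\frac4K\ \ge\ \rho\Big(1-\frac7K\Big)-\frac4K.\tag{12}$$
Letting $K\to\infty$ completes the proof. ∎

The constant has a simple meaning in this limit. Spacing transmissions $v$ apart by waiting gives age $v/2+1/(2v)$. Spacing them by computing also ages each packet by $v$ on average and makes the spacing random, which gives $(2+\zeta)v/2+1/(2v)$. The two minima are $1$ and $\rho$.

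## VI. Computation Without Compression

To isolate the waiting effect, we now take $g$ constant.

**Theorem 3.** *Let $Z$ be NBU, $p_{\min}=0$ and $g\equiv m$.*

1. *If $\mathrm{Var}(S)\le2(m+1/\lambda)^2$, then $\Delta_B(p)\ge\Delta_B(0)$ for all $p$.*
2. *For every larger value of the variance, some law of $S$ with that variance and mean $m$ has $\Delta_B(p)<\Delta_B(0)$ for all sufficiently small $p>0$.*

**Proof:** The joint law of $(S,L)$ is unchanged if the computation precedes the exponential phase within each $X_j$. In that order, $L=S+H+I'$. Here $H$ is the remaining computation at time $S$, possibly zero, and $I'$ is exponential with mean $x$ and independent of $(S,H)$. Given $S$, the variable $H$ is stochastically at most $P$.

Put $u=m+x$, $h=\mathbb E[H]$, $m_2=\mathbb E[S^2]$ and $d=m_2/(2u)$. By (2),
$$\Delta_B(p)=u+p+\bar q+\frac{\mathbb E[(S+H)^2]}{2(u+h)},\qquad\Delta_B(0)=u+d.$$
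Therefore
$$(u+h)\big(\Delta_B(p)-\Delta_B(0)\big)=(p+\bar q)(u+h)+\tfrac12\mathbb E[H^2]-\mathbb E[H(d-S)].\tag{13}$$

For part 1, we use a quadratic majorant as in Scarf's bound [13]. Since $2md\le m_2$,
$$(d-s)_+\le d\,(1-2ms/m_2)_+\le d\,(1-ms/m_2)^2.$$
Taking expectations gives $\mathbb E(d-S)_+\le\mathrm{Var}(S)/(2u)\le u$. Hence $\mathbb E[H(d-S)]\le pu$, and (13) is nonnegative.

For part 2, let $S=b:=m_2/m$ with probability $m^2/m_2$, and $S=0$ otherwise. On $\{S=0\}$ we have $H=P$. At time $b$, a computation is in progress with probability at most $\Pr[P>b]+\lambda p=O(p)$, so $\mathbb E[H\mid S=b]=O(p^2)$. Also $\bar q\le\lambda p^2$ and $\mathbb E[H^2]\le\zeta p^2$. The right side of (13) is thus
$$p\Big(u-\frac{\mathrm{Var}(S)}{2u}\Big)+O(p^2),$$
which is negative for small $p>0$. ∎

An exponential link has $\mathrm{Var}(S)=m^2$. On the link of [1], NBU computation therefore benefits scheme B only through $g$. On general links the waiting effect is unbounded. In the example of Theorem 2 with $g\equiv1/K$, we have $\Delta_B(0)=K/4+2/K$, while Theorem 1 gives $\inf_p\Delta_B(p)\le\rho+O(1/K)$.

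## VII. Numerical Results

We evaluate the proved bounds for the example of Theorem 2 with $K=1000$. Scheme B without computation has average AoI about $250$, and the waiting policy has about $1.001$. The table encloses the tuned value $\inf_p\Delta_B(p)$. Its lower bounds come from (12), and its upper bounds from (11) and Theorem 1.

| Computation law | $\rho$ | Lower bound | Upper bound |
|---|---|---|---|
| Constant | $\sqrt3$ | 1.715 | 1.734 |
| Gamma, $k=10$ | $\sqrt{3.1}$ | 1.744 | 1.763 |
| Gamma, $k=2$ | $\sqrt{3.5}$ | 1.853 | 1.873 |
| Exponential | $2$ | 1.982 | 2.003 |

## VIII. Conclusions

With NBU computation times and an uncapped operating point, buffers, waiting and feedback together improve the tuned average AoI of the bufferless tandem by a worst-case factor of exactly $\sqrt{3+c_v^2}$. The comparison does not cover preemption or policies that change the operating point from job to job. We have not determined the best constant for peak AoI alone, for exponential links alone, or for computation laws outside the NBU class.

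## Appendix: General Computation Laws

**Proposition 1.** *Drop the NBU assumption, keeping $\zeta<\infty$. Every admissible policy satisfies $\inf_p\Delta_B(p)\le(5+3\sqrt\zeta)\,\Delta^\pi$. For each $Z$, this fails on some instance if the factor is replaced by any number below $\rho$.*

**Proof:** Lemma 1, part 1 of Lemma 2, and Lemma 4 do not use NBU. Lorden's inequality [14] states that a renewal process satisfies $\mathbb E[R(s)]\le\kappa:=\mathbb E[X^2]/\mathbb E[X]$ for all $s\ge0$. Here $\kappa\le2x+\zeta p$.

It follows that $aN(s)\le s+\kappa-a$. Part 1 of Lemma 2 then gives $aM(s)\le s^2/2+\kappa s$. Since $\ell\ge\max(p,m)$ and $p+\bar q\le\ell\le m+\kappa$, Lemma 1 yields, for $p>0$,
$$\Delta_B(p)\le2m+\tfrac52\kappa+\frac{\mathbb E[S^2]}{2p}.\tag{14}$$

Let $\pi$ have operating point $p_0$ and $\Delta^\pi<\infty$. Taking $c=y$ in (8) gives $Q(y)\le y^2$. Hence
$$\mathbb E[S^2]\le Q(y)+2ym\le(\Delta^\pi)^2.$$
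The variable $V$ is at least the remaining time of the computation in progress. So, along a further subsequence, the proof of (8) applies with $V$ and computations in place of $U$ and transmissions. In the same way it gives $\zeta p_0^2\le(\mathbb E[V]+p_0)^2\le(\Delta^\pi)^2$. Also $m+x\le\Delta^\pi$ by (7). Substituting $p=\Delta^\pi/\sqrt\zeta\ge p_0$ in (14) proves the upper bound.

For the lower bound, use the example of Theorem 2. If $p>\rho$, then $\Delta_B(p)\ge p>\rho$. Uniformly over $p\le\rho$, conditioning on $Y$ and using Lorden's inequality gives $\ell\le p+O(1/K)$ and $\mathbb E[L^2]\ge\zeta p^2+1-O(1/K)$. By (2) and the AM–GM inequality as in (12), $\Delta_B(p)\ge\rho-O(1/K)$. Comparing with (11) completes the proof. ∎
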